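# On the Circuit Complexity of Learning Sparse Functions from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much computation a shallow algorithm needs to learn a given sparse function (junta) from i.i.d. samples, with no query oracle and no hardness assumption. For every junta problem over a product distribution, we find the exact exponent of the dimension $d$ in the size of the smallest bounded-depth circuit that recovers the support. It equals the statistical query leap exponent corrected by hypercontractivity constants of the link. It is within a factor of two of the leap, is strictly smaller whenever the leap exceeds one, and approaches the leap as the labels become noisy. For finite alphabets we also find the exact exponent with $\alpha\ln d$ samples, for all but finitely many $\alpha$. This gives the whole trade-off between data and computation, down to the information-theoretic threshold. The lower bounds apply to short runs of gradient methods, with any loss and any reuse of data, provided they tolerate rounding.

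## 1 Introduction

A junta depends on $P$ out of $d\gg P$ input coordinates, and learning it amounts to finding them. Building on [ABM22, ABM23], Joshi, Misiakiewicz and Srebro [JMS24] settled the difficulty of this task for statistical queries (SQ). Each junta problem $\mu$ has an integer *leap exponent* $\mathsf{Leap}_{\sf SQ}(\mu)$, and under a regularity assumption its query complexity is $\Theta(d^{\mathsf{Leap}_{\sf SQ}})$.

That theorem concerns an oracle with adversarial errors. It does not bind an algorithm that holds the samples, even a gradient method [AKMSS21]. Does the leap govern actual computation? And how does the answer depend on the amount of data? Two targets on the hypercube illustrate these questions:
$$y_1=\zeta\cdot x_{s(1)}x_{s(2)}\cdots x_{s(P)},\qquad y_2=x_{s(1)}+\dots+x_{s(P)}. \tag{1}$$
Here $\zeta$ is an independent sign with mean $\rho>0$. The leap of $y_1$ is $P$, yet hashing learns it in less than $d^P$ time. The leap of $y_2$ is $1$, yet testing coordinates one at a time uses more samples than exhaustive search does.

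We answer both questions exactly for bounded-depth computation:

- *(a)* For every junta problem, over arbitrary Polish spaces, the circuit size needed with unlimited samples has exponent $\mathsf{Leap}_\infty(\mu)$, an explicit hypercontractive version of the leap. Already $O(\log d)$ samples come arbitrarily close to this exponent.
- *(b)* For finite alphabets and $\alpha\ln d$ samples, the exponent is a quantity $\mathsf{Leap}_\alpha(\mu)$ defined by the mutual informations of a single sample.
- *(c)* The lower bounds allow unbounded computation across samples on any few features, and wide sums subject to rounding. They therefore cover short gradient training with any loss.

| Learner | Cost | Exponent of $d$ |
|---|---|---|
| SQ algorithm [JMS24] | queries | $\mathsf{Leap}_{\sf SQ}$ |
| Shallow circuit, unlimited samples | wires | $\mathsf{Leap}_\infty\in[\lceil\mathsf{Leap}_{\sf SQ}/2\rceil,\ \mathsf{Leap}_{\sf SQ}]$ |
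| Shallow circuit, $\alpha\ln d$ samples | wires | $\mathsf{Leap}_\alpha$, tending to $\mathsf{Leap}_\infty$ as $\alpha\to\infty$ |

*Table 1: The last two rows are Theorems 5.2 and 5.1. Each has matching upper and lower bounds.*

For $y_1$ with $P$ even, the exponent is exactly $P/(1+\rho)$. For $y_2$ with $P$ large and even, recovery becomes possible at $\alpha\approx 2P/\ln P$. The exponent is of order $P$ from there up to $\alpha=P$, and it is $1$ for $\alpha>2P$. This is an unconditional bounded-depth form of the statistical–computational gap in sparse regression studied in [GZ22].

**Earlier work.** The skeleton of our lower bound is due to Rossman [Ros08]. His method uses the switching lemma to show that a gate rarely depends on many planted positions, and then examines the first gate that does. Li, Razborov and Rossman [LRR17] used it to determine the exponent of average-case subgraph isomorphism within about a factor of two. Recent bounded-depth results include exponents $\Omega(k)$ for $k$-XOR, $k$-SUM and $k$-Orthogonal Vectors [Lin26], and $k-\varepsilon$ for the last of these in superlogarithmic dimension [CLSS26, Chu26].

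Our algorithm builds on the bucketing codes of Dubiner [Dub10]. He obtained the exponent $2/(1+\rho)$ for finding a correlated pair, with a lower bound against bucketing schemes. We also use product codebooks as in [BDGL16]. Filtering was used in constant depth in [KW19].

The step that makes the two sides meet is to show that the work done by *any one gate* can be summarized by a bucketing scheme. Other approaches to going beyond SQ treat online SGD specifically [BS26], or rely on cryptographic assumptions and growing sparsity [Var26].

## 2 Setting

**Junta problems.** We use the framework of [JMS24]. A problem $\mu$ is a law of $(y,z)\in\mathcal Y\times\mathcal X^P$ with $z\sim\mu_x^P$, where $\mathcal X,\mathcal Y$ are Polish. An unknown injection $s:[P]\to[d]$ defines samples $(y,x)$: we draw $x\sim\mu_x^d$ and then draw $y$ from the link $\mu(\cdot\mid z)$ at $z_i=x_{s(i)}$. The learner knows $\mu$, receives $n$ independent samples, and must output the set $s([P])$. We make no regularity assumption on $\mu$. It stays fixed as $d\to\infty$.

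**The SQ leap.** A set $U\subseteq[P]$ is *detectable* if $\mathbb E[T(y)\prod_{i\in U}T_i(z_i)]\ne0$ for some square-integrable $T$ and centered square-integrable $T_i$. Then $\mathsf{Leap}_{\sf SQ}$ is the least $k$ such that $[P]$ is covered by a sequence of detectable sets, each contributing at most $k$ new elements.

**Notation.** The $j$th *column* is the vector of the $n$ observed values of $x_j$. Mutual information $I$ and relative entropy $D$ are in nats.

## 3 Shallow Circuits

A *circuit* is a directed acyclic graph whose inputs are the columns. Wires may carry values in any standard Borel space, and every gate has free access to all the labels. There are two kinds of gates.

**Local gates** compute an arbitrary measurable function of at most $m$ incoming wires, where $m\ge2$.

**Selection gates** have any number of incoming wires, each carrying a real score and a payload. They output the input with the largest score, breaking ties by position.

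The *size* is the number of wires, and the *depth* $h$ is the length of the longest path. A circuit may be drawn at random, independently of the data. A family of circuits is **shallow** if
$$h\log(m\log d)=o(\log d).$$

**Remark 3.1.** An OR is a selection gate. Thus Boolean circuits of unbounded fan-in and depth $o(\log d/\log\log d)$ are shallow. The model is much stronger than this, since one local gate can fit an arbitrary predictor to $m$ features on all $n$ samples at unit cost per wire. Our lower bounds hold in the strong model. Our upper bounds use ordinary constant-depth Boolean circuits.

## 4 Leap Exponents for Samples

Fix a set $S\subsetneq[P]$, thought of as the coordinates already found. All sets below are subsets of $[P]\setminus S$. For a pair $A,B$ we write
$$C=A\cap B,\qquad U=A\cup B,\qquad w=(y,z_S,z_C).$$

First let $\mathcal X,\mathcal Y$ be finite and let $\alpha>0$. Put
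$$I_V=I(z_V;\,y,z_S),\qquad \Delta(V)=|V|-\alpha I_V .$$
With $\alpha\ln d$ samples, the expected number of tuples of irrelevant coordinates that imitate $z_V$ is about $d^{\Delta(V)}$. Call $V$ **exposed** if $\Delta(V)<0$, and **hidden** if it has no exposed subset. Call $\alpha$ **generic** if $\Delta(V)\neq0$ for all $S$ and all nonempty $V$. This excludes finitely many values.

**Definition 1 (Join cost).** For a finite-valued random variable $W$ jointly distributed with $(y,z_S,z_U)$, set
$$a=\alpha I(W;z_A\mid w),\qquad b=\alpha I(W;z_B\mid w),\qquad c=\alpha I(W;z_U\mid w).$$
The cost of joining $A$ and $B$ is
$$J_\alpha(A,B)=\inf_W\ \max\big\{\Delta(A)+c-a,\ \ \Delta(B)+c-b,\ \ \Delta(A)+\Delta(B)-\Delta(C)+c-a-b\big\}. \tag{2}$$

The variable $W$ describes a scheme with $d^c$ buckets. The first two terms count placements of candidates for $A$ and $B$ into buckets. The third counts the pairs that share a bucket and agree on $C$. Note that $c\ge\max(a,b)$.

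**Definition 2 (Leap with $\alpha\ln d$ samples).** Let $\mathcal F_\theta$ be the smallest family that contains the singletons, is closed under subsets, and contains $A\cup B$ whenever $A,B$ are hidden members with $J_\alpha(A,B)\le\theta$. Let $\kappa_\alpha(S)$ be the least $\theta\ge1$ for which $\mathcal F_\theta$ contains an exposed set, or $\infty$ if there is none. Define
$$\mathsf{Leap}_\alpha(\mu)=\max_{S\subsetneq[P]}\kappa_\alpha(S).$$

With unlimited samples only one join matters, and the alphabets can be arbitrary. Call $V$ **silent** if $z_V$ is independent of $(y,z_S)$. Let $\Sigma=\{(\lambda,\lambda')\in[0,1]^2:\lambda+\lambda'\ge1\}$.

**Definition 3 (Hypercontractive leap).** For silent $A,B$, let $\mathcal R(A,B)$ be the set of $(\lambda,\lambda')\in\Sigma$ such that, for almost every $w$,
$$\mathbb E\big[f(z_{A\setminus C})^{\lambda}f'(z_{B\setminus C})^{\lambda'}\,\big|\,w\big]\le(\mathbb Ef)^{\lambda}(\mathbb Ef')^{\lambda'} \tag{3}$$
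for all positive measurable $f,f'$ that are bounded and bounded away from zero. Set
$$J_\infty(A,B)=|C|+\max_{(\lambda,\lambda')\in\mathcal R(A,B)}\big(\lambda|A\setminus C|+\lambda'|B\setminus C|\big).$$
Let $\kappa_\infty(S)=1$ if some singleton is not silent. Otherwise let $\kappa_\infty(S)$ be the minimum of $J_\infty(A,B)$ over silent $A,B$ whose union is not silent, with $\min\emptyset=\infty$. Define $\mathsf{Leap}_\infty(\mu)=\max_{S\subsetneq[P]}\kappa_\infty(S)$.

The set $\mathcal R(A,B)$ is a conditional form of the hypercontractivity ribbon [AG76, Nai14]. It is closed, and it contains $(1,0)$ and $(0,1)$.

## 5 Main Result: The Exact Exponent of Learning a Junta

**Theorem 5.1.** *Let $\mu$ be a junta problem with finite alphabets, let $\alpha$ be generic, and let $n=\lceil\alpha\ln d\rceil$.*

- ***Lower bound.*** *If $\theta<\mathsf{Leap}_\alpha(\mu)$, every shallow circuit family of size at most $d^\theta$ has success probability $o(1)$ for some $s$.*
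- ***Upper bound.*** *If $\theta>\mathsf{Leap}_\alpha(\mu)$, a random Boolean circuit of constant depth and size $O(d^\theta)$ has success probability $1-o(1)$ for every $s$.*

**Theorem 5.2.** *Let $\mu$ be any junta problem.*

- ***Lower bound.*** *If $\theta<\mathsf{Leap}_\infty(\mu)$, then for any number of samples $n=n(d)$, every shallow circuit family of size at most $d^\theta$ has success probability $o(1)$ for some $s$.*
- ***Upper bound.*** *If $\theta>\mathsf{Leap}_\infty(\mu)$, a random Boolean circuit of constant depth and size $O(d^\theta)$ has success probability $1-o(1)$ for every $s$. It reads $O(\log d)$ samples, with entries quantized to finite alphabets that do not depend on $d$.*

*For finite alphabets, $\mathsf{Leap}_\alpha\to\mathsf{Leap}_\infty$ as $\alpha\to\infty$ through generic values.*

The constant depths depend on $\mu$, $\alpha$ and $\theta$. Appendix A proves the lower bounds and Appendix B the upper bounds.

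**Remark 5.3.** The exponent $\mathsf{Leap}_\alpha$ is finite exactly when
$$|V|<\alpha\,I(z_V;\,y,z_{[P]\setminus V})\quad\text{for all nonempty }V\subseteq[P], \tag{4}$$
and it is then at most $P$. To see this, put $G(T)=|T|-\alpha I(y;z_T)$, so that $\Delta(V)=G(S\cup V)-G(S)$. If an exposed set exists, adding singletons with constant $W$ reaches one at cost at most $P$. So finiteness says that every proper $S$ has a superset with smaller $G$. Equivalently, $[P]$ is the unique minimizer of $G$, which is (4). Condition (4) is the usual information-theoretic threshold for support recovery [SC17].

## 6 Relationship with the SQ Leap

**Proposition 6.1.** *Let $k=\mathsf{Leap}_{\sf SQ}(\mu)$ be finite.*

- *(a) We have $\lceil k/2\rceil\le\mathsf{Leap}_\infty\le k$. The upper inequality is strict if $k\ge2$.*
- *(b) If $\mu(\cdot\mid z)\le(1+\delta)\mu(\cdot\mid z')$ for all $z,z'$, where $0<\delta\le1$, then $\mathsf{Leap}_\infty\ge k/(1+\delta)$.*

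Suppose $\mathcal X$ is finite, and with probability $1-\rho$ we replace the label by an independent draw from its marginal. This preserves the detectable sets and gives $\delta=O(\rho)$. The SQ leap is therefore exactly the high-noise limit of the circuit exponent.

**Proposition 6.2.** *Consider the targets in (1) with $P$ even.*

- *(a) For $y_1$, $\mathsf{Leap}_\infty=P/(1+\rho)$.*
- *(b) Let $H_P\sim\frac12\ln P$ be the entropy of $y_2$. Then $\mathsf{Leap}_\alpha$ is finite if and only if $\alpha>P/H_P$. It equals $1$ for $\alpha>2P$. For large $P$ and all $\alpha\le P$, it is at least $0.075P$.*

Both propositions are proved in Appendix C.

## 7 Gradient Methods on Neural Networks

Training a network requires sums of many terms. We add an **$\varepsilon$-rounded sum gate**, which has unbounded fan-in and may return any number within $\varepsilon\sum_i|a_i|$ of $\sum_ia_i$. This is the usual form of error bound for floating-point summation. A circuit *tolerates rounding* if, for every $s$, with probability at least $2/3$ it outputs the support under all admissible roundings.

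**Corollary 7.1.** *The lower bounds of Theorems 5.1 and 5.2 rule out circuits with $\varepsilon$-rounded sum gates that tolerate rounding, provided $h\log(m\varepsilon^{-1}\log d)=o(\log d)$.*

Running $T$ gradient steps on a network with $L$ layers is such a circuit. Its depth is $O(TL)$, and its size is proportional to the number of arithmetic operations. The loss, activations, initialization, step sizes and reuse of samples are all arbitrary. Suppose the run, including the readout of the support, tolerates rounding and satisfies the depth condition. Then it needs $d^{\mathsf{Leap}_\infty-o(1)}$ operations, and $d^{\mathsf{Leap}_\alpha-o(1)}$ operations if it has only $\alpha\ln d$ samples.

The corollary does not cover long runs. Nor does it cover methods that rely on polynomially large cancellation in a sum, as a dense random first layer does.

## 8 Conclusion and Outlook

For bounded-depth computation, the cost of learning a specific junta is given by an exact formula in the law of one sample. The SQ leap predicts this exponent within a factor of two, and predicts it exactly in the high-noise limit. It misses two effects: the gain from hashing, and the price of having few samples.

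**Unrestricted depth.** Some restriction on the model is necessary. For large $P$, fast matrix multiplication learns $y_1$ in time about $d^{0.8P}$ for every fixed $\rho$ [Val15], which beats $d^{P/(1+\rho)}$ when $\rho$ is small. Theorem 5.2 shows that this gain has no shallow implementation.

**Multi-index models.** Our proof replaces one column at a time, so it depends on a preferred basis. Finding an analogue for rotation-invariant problems is open.

## A Proof of the Lower Bounds

### A.1 Preliminaries

**Hybrid datasets.** Fix $S$ attaining the maximum in the relevant definition, and let $R=[P]\setminus S$. Choose $P$ disjoint groups of $d'=\lfloor d/P\rfloor$ coordinates. For $i\in S$, fix $s(i)$ in group $i$. For $i\in R$, draw $s(i)$ uniformly from group $i$, independently. We bound the average success probability, so we may assume the circuit is deterministic.

Let $Y$ consist of the labels and the columns $s(S)$. Let $Z=(Z_i)_{i\in R}$ be the other relevant columns, so that the rows of $(Y,Z)$ are i.i.d. from $\mu$. Let $X$ be an independent array with i.i.d. $\mu_x$ entries and one column for each coordinate outside $s(S)$.

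For $T\subseteq R$, obtain $X^T$ from $X$ by overwriting column $s(i)$ with $Z_i$ for each $i\in T$. The learner sees $(Y,X^R)$. Write $\mathbb P$ for this law, and $\mathbb P_0$ for the law in which $Z$ is instead independent of $Y$.

If $\theta<1$, then with probability $1-o(1)$ the circuit reads no column in $s(R)$. Its output is then the same as on $X^\emptyset$, which is independent of $s$, so it succeeds with probability $o(1)$. From now on assume $\theta\ge1$, and fix a finite $\theta'$ strictly between $\theta$ and the claimed exponent.

**Nodes.** For each gate and each $j$, add a node holding the tuple of its first $j$ inputs if it is local, or the best of them if it is a selection gate. Together with the gates and the columns that are read, this gives $O(d^\theta)$ nodes. Given the labels, each node other than a column is a function of at most two earlier nodes.

Let $g^T$ be the value of node $g$ on $(Y,X^T)$. Let $\mathrm{Dep}(g)\subseteq R$ be the set of $i$ on which the map $T\mapsto g^T$ depends. Let $E(g,A)$ be the event that this map, restricted to $T\subseteq A$, depends on every $i\in A$. Then $\mathrm{Dep}(g)=A$ implies $E(g,A)$. The event $E(g,A)$ is determined by $(s,X,Y,Z_A)$.

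The next lemma adapts [Ros08] to columns and selection gates.

**Lemma A.1.** *Uniformly over nodes $g,g'$ and sets $A,B\subseteq R$,*
$$\mathbb P_0\big(E(g,A)\cap E(g',B)\big)\le d^{-|A\cup B|+o(1)}.$$

*Proof.* We use Håstad's switching lemma in the following form [Tha22, Lemma 1]. Take an ordered list of conjunctions of width at most $r$. Leave each variable free with probability $p_0<1/9$, and otherwise fix it uniformly. Except with probability $(9p_0r)^\tau$, the canonical decision tree has depth less than $\tau$. This tree finds the first satisfied conjunction.

Fix $Y$ and two independent copies of $X$. For a bit vector $\omega$, form a dataset by taking column $j$ from copy $\omega_j$. Every node is now a function of $\omega$, and each column depends on at most one bit. Let $\omega$ be uniform. The datasets obtained by flipping the bits $s(T)$, for $T\subseteq R$, have the joint law of $(X^T)_T$ under $\mathbb P_0$.

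Take $\tau=O(\log d)$ so that $2^{-\tau}$ times the number of nodes is at most $d^{-P}$. Apply $h$ successive restrictions with $p_0=1/(18m\tau)$. Suppose the inputs of a gate have decision trees of depth at most $\tau$. Then each node of that gate is determined by the first satisfied conjunction in a list of width at most $m\tau$:

- For a local gate, list all combinations of leaves of its inputs.
- For a selection gate, list the leaves of its inputs by decreasing score, breaking ties by position.

By induction on depth, with probability at least $1-d^{-P}$ every node has a tree of depth at most $\tau$ after the $h$ restrictions. Call such a restriction good. Each bit remains free with probability $p=p_0^h=d^{-o(1)}$.

Let $t=|A\cup B|$ and $F=(g,g')$. Fix a good restriction and a completion $\omega$. We count the sets $J$ of $t$ free bits such that $F$ depends on every bit of $J$ on the subcube through $\omega$ spanned by $J$.

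If $J'\subsetneq J$, then on one of the $2^{|J'|}$ inputs obtained by flipping bits of $J'$, the tree for $F$ must query a bit of $J\setminus J'$. Otherwise $F$ would ignore those bits on the subcube. This tree has depth at most $2\tau$. So $J$ can be built one element at a time with at most $2^{t+1}\tau$ choices per step, and there are at most $(2^{t+1}\tau)^t$ such sets.

A uniform completion $\omega$ is uniform and independent of the set of free bits. The bits $s(A\cup B)$ are all free with probability $p^t$. Hence the probability in the lemma is at most
$$p^{-t}\big(d^{-P}+(2^{t+1}\tau/d')^t\big)=d^{-t+o(1)}.\qquad\square$$

### A.2 Reduction to one gate

**Lemma A.2.** *Let $\mathcal F\subseteq2^R$ contain the singletons and be closed under subsets. Let $\mathcal T$ be an event with $\mathbb P(\mathcal T)=1-o(1)$. Suppose that, uniformly over nodes:*

1. *$\mathbb P(E(g,A)\cap E(g',B)\cap\mathcal T)\le d^{-\theta'+o(1)}$ whenever $A,B\in\mathcal F$ and $A\cup B\notin\mathcal F$;*
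2. *$\mathbb P(E(g,A)\cap\mathcal T)=o(1)$ for all nonempty $A\in\mathcal F$.*

*Then the circuit succeeds with probability $o(1)$.*

*Proof.* A column has $|\mathrm{Dep}|\le1$. If some node has $\mathrm{Dep}\notin\mathcal F$, consider the first one. Its two predecessors have dependence sets $A,B\in\mathcal F$, and $A\cup B\notin\mathcal F$ by closure under subsets. By (1) and a union bound over $O(d^\theta)$ nodes, this has probability $o(1)$.

By (2), the output node then has empty dependence set with probability $1-o(1)$. In that case its value on $X^R$ equals its value on $X^\emptyset$. The latter is independent of $s$, so it is correct with probability at most $1/d'$. $\square$

In the next two subsections, fix $g,g',A,B$ and write
$$E=E(g,A),\qquad E'=E(g',B),\qquad \Omega=(s,X,Y,Z_C).$$
Given $\Omega$, the event $E$ depends only on $Z_{A\setminus C}$, and $E'$ depends only on $Z_{B\setminus C}$.

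### A.3 Theorem 5.1: lower bound with $\alpha\ln d$ samples

Take $\mathcal F=\mathcal F_{\theta'}$. All its members are hidden, since $\theta'<\kappa_\alpha(S)$. Let $\mathcal T_V$ be the event that the empirical law of the rows of $(Y,Z_V)$ is within $n^{-1/3}$ of its true law in total variation. Take $\mathcal T=\mathcal T_R$, which is contained in every $\mathcal T_V$.

On $\mathcal T_V$, the log-likelihood ratio of $(Y,Z_V)$ between $\mathbb P$ and $\mathbb P_0$ is $nI_V+o(n)$, $\mathbb P$-almost surely. Lemma A.1 then gives $\mathbb P(E\cap\mathcal T)\le d^{-\Delta(A)+o(1)}$. By genericity, $\Delta(A)>0$ for nonempty hidden $A$, which proves condition (2).

The pairs in condition (1) have $J_\alpha(A,B)>\theta'$. So it remains to show that
$$\mathbb P(E\cap E'\cap\mathcal T_U)\le d^{-J_\alpha(A,B)+o(1)}. \tag{5}$$

**Three entropy inequalities.** Assume the left side of (5) is positive, and write it as $d^{-e}$. Let $\nu$ be the law of $(\Omega,Z_{U\setminus C})$ under $\mathbb P$ conditioned on this event. Let $D_0$ be the relative entropy of $\nu$ with respect to $\mathbb P_0$ on $\Omega$. For $V\in\{A,B,U\}$, let $D_V$ be the corresponding conditional relative entropy of $Z_{V\setminus C}$ given $\Omega$. By the chain rule and the likelihood ratio above,
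$$e\ln d=D(\nu\|\mathbb P)=D_0+D_U-nI_U+o(n). \tag{6}$$

A law supported on an event of $\mathbb P_0$-probability $q$ has relative entropy at least $\ln(1/q)$. Apply this to three laws:

- the marginal of $\nu$ on $(\Omega,Z_{A\setminus C})$, which is supported on $E$;
- its marginal on $(\Omega,Z_{B\setminus C})$, which is supported on $E'$;
- the coupling of these two that is conditionally independent given $\Omega$, which is supported on $E\cap E'$.

By Lemma A.1, up to errors $o(\ln d)$,
$$D_0+D_A\ge|A|\ln d,\qquad D_0+D_B\ge|B|\ln d,\qquad D_0+D_A+D_B\ge|U|\ln d. \tag{7}$$

**Extracting a bucketing scheme.** Work under $\nu$ and draw $t\in[n]$ uniformly. Let $(\tilde y,\tilde z)$ be row $t$ of $(Y,Z_U)$, and put
$$W=(t,\ \Omega,\ \text{the rows of }Z_U\text{ before row }t).$$
The chain rule over rows and convexity of relative entropy give
$$D_V\le n\,\mathbb E\,D\big(\mathrm{law}(\tilde z_{V\setminus C}\mid W)\,\big\|\,\mu_x^{V\setminus C}\big),$$
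with equality for $V=U$.

Since $\nu$ is supported on $\mathcal T_U$, the law of $(\tilde y,\tilde z)$ is within $o(1)$ of the corresponding marginal of $\mu$. Also, $W$ determines $\tilde w=(\tilde y,\tilde z_S,\tilde z_C)$. So the expectation above equals
$$I(\tilde z_{V\setminus C};W)+o(1)=I_V-I_C+I(W;\tilde z_V\mid\tilde w)+o(1).$$

Now keep the channel from the row to $W$, but give the row its exact law under $\mu$. The joint law changes by $o(1)$ in total variation. The conditional entropy of a variable with bounded alphabet is uniformly continuous in total variation, whatever the alphabet of the conditioning variable. So each mutual information changes by $o(1)$.

We obtain a $W$ that is admissible in Definition 1. With its values $a,b,c$, and up to errors $o(1)$,
$$\frac{D_A}{\ln d}\le\alpha(I_A-I_C)+a,\qquad \frac{D_B}{\ln d}\le\alpha(I_B-I_C)+b,\qquad \frac{D_U}{\ln d}=\alpha(I_U-I_C)+c .$$
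Then (6) gives $D_0/\ln d=e+\alpha I_C-c+o(1)$. Substituting into (7) shows that $e+o(1)$ is at least each of the three terms in (2). This proves (5). $\square$

### A.4 Theorem 5.2: lower bound with any number of samples

Take $\mathcal F$ to be the silent sets and $\mathcal T$ the whole space. Singletons are silent because $\kappa_\infty(S)>1$. For silent $A$, the tuple $(s,X,Y,Z_A)$ has the same law under $\mathbb P$ and $\mathbb P_0$. So Lemma A.1 gives condition (2).

For condition (1), let $A,B$ be silent with non-silent union, and let $(\lambda,\lambda')$ attain $J_\infty(A,B)$. Put $q=\mathbb P(E\mid\Omega)$ and $q'=\mathbb P(E'\mid\Omega)$. By silence,
$$\mathbb Eq=\mathbb P_0(E),\qquad\mathbb Eq'=\mathbb P_0(E'),\qquad\mathbb E[qq']=\mathbb P_0(E\cap E').$$

Given $\Omega$, the rows of $(Z_{A\setminus C},Z_{B\setminus C})$ are independent, and each satisfies (3). Integrating out one row at a time extends (3) to functions of all $n$ rows. Apply it to $\mathbf 1_E+\varepsilon$ and $\mathbf 1_{E'}+\varepsilon$, and let $\varepsilon\to0$. This gives $\mathbb P(E\cap E'\mid\Omega)\le q^\lambda q'^{\lambda'}$.

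The numbers $1-\lambda'$, $1-\lambda$ and $\lambda+\lambda'-1$ are nonnegative and sum to one. By Hölder's inequality and Lemma A.1,
$$\mathbb P(E\cap E')\le(\mathbb Eq)^{1-\lambda'}(\mathbb Eq')^{1-\lambda}(\mathbb E[qq'])^{\lambda+\lambda'-1}\le d^{-|C|-\lambda|A\setminus C|-\lambda'|B\setminus C|+o(1)}.$$
The right side is $d^{-J_\infty(A,B)+o(1)}$, and $J_\infty(A,B)>\theta'$. $\square$

## B Proof of the Upper Bounds

### B.1 Preliminaries

**Local operations.** Our records have $O(\log d)$ bits. We apply equality tests, affine maps over $\mathbb F_2$, and tests on empirical counts to them. Each output bit of such an operation has a branching program of size $\mathrm{polylog}(d)$. It therefore has a constant-depth Boolean circuit of size $d^{o(1)}$: guess the states at $\sqrt{\log d}$ checkpoints, and verify the pieces recursively, for a constant number of levels.

Hash functions are random affine maps, so they are pairwise independent. Table sizes are rounded up to powers of two. Below, $d\le N\le d^{O(1)}$.

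The first lemma is a constant-depth version of randomized routing [Ran91].

**Lemma B.1.** *Fix $\varepsilon>0$. One round of $N$ concurrent reads from $N$ memory cells can be performed by a random constant-depth Boolean circuit of size $O(N^{1+\varepsilon})$. The same holds for $N$ concurrent writes, where an arbitrary writer wins each cell. The failure probability can be made any fixed inverse polynomial.*

*Proof.* Let $k=\lceil3/\varepsilon\rceil$, and let $r$ be the least power of two with $N'=r^k\ge4kN$. Place the requests in random distinct slots of $[r]^k$. Send address $t$ to $\pi(t)$, where $\pi$ is a random invertible affine map of the field with $N'$ elements.

Use $k$ layers of $N'$ nodes. Layer $j$ changes digit $j$ of a request's position to that of its destination. Each node keeps the first request offered by its $r$ predecessors, which costs $r^2d^{o(1)}$ wires.

Two requests with different addresses aim for the same node of layer $j$ with probability at most $(r^j/N')\,r^{-j}$. So with probability at least $3/4$, a given request meets no other address on its path. Every node on that path then holds a request with its address, and the write takes place. For a read, pass the cell's address and content backward along the same wires, and accept if the address matches. Finally, repeat everything $O(\log N)$ times in parallel. $\square$

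**Lemma B.2.** *Consider two lists of at most $N$ keyed records. Among the pairs with equal keys, suppose at least one is a "target" and at most $N$ are not. A random constant-depth Boolean circuit of size $O(N^{1+\varepsilon})$, which does not know the targets, outputs $N^{1+o(1)}$ pairs that include a target with probability $\Omega(1)$.*

*Proof.* Run the following two steps for all powers of two $u,v\le N$, using Lemma B.1. Say that a key has *load* $(u,v)$ if its numbers of left and right records lie in $[u,2u)$ and $[v,2v)$.

*Step 1.* Sample left records with probability $1/u$ and right records with probability $1/v$. Write them into two tables of size $100N$, at a common hash of their keys. If corresponding cells hold the same key, call that key confirmed and output the pair.

For a key of load $(u,v)$, with probability $\Omega(1)$ exactly one of its records is sampled on each side and no other key shares its cell. The output pair is then uniform among the pairs of that key. If there are more than $2N$ matching pairs in total, then for some key at least half the pairs are targets. In that case Step 1 suffices.

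*Step 2, run when $uv\le2N$.* Each record reads whether its key is confirmed. Let $\psi$ be a fresh hash with range $200N/(uv)$. A left record with a confirmed key writes itself at $(\psi(\text{key}),i)$, with $i$ uniform in $[100u]$. Right records do the same with $[100v]$. Among the $O(N)$ pairs of cells with equal first coordinate, output those with equal keys.

Suppose there are at most $2N$ matching pairs, and let $(u,v)$ be the load of a target's key. Condition on the event from Step 1 for this key. The expected number of other keys sampled on both sides is at most $2N/(uv)$. So one of them collides with the target's key under $\psi$ with probability at most $1/100$. Each of the target's two records collides with a record of its own key with probability at most $1/50$. Otherwise the target is output. $\square$

**Typicality.** Sequences of length $n'$ are *typical* for a law if their joint empirical law is within $\gamma$ of it in total variation. We use the following standard estimate [CK11].

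Let $Q$ be a law of $(w,u,v)$ on finite alphabets. Fix sequences $(w_t,u_t)$ and draw $v_t\sim Q(\cdot\mid w_t)$ independently. The three sequences are typical with probability at most $e^{-n'(I(u;v\mid w)-\delta)}$. The probability is at least $e^{-n'(I(u;v\mid w)+\delta)}$ if the fixed sequences lie in the support of $Q$ and their empirical law is within $o(1)$ of its marginal. Here $\delta\to0$ as $\gamma\to0$ and $n'\to\infty$.

### B.2 Theorem 5.1: upper bound with $\alpha\ln d$ samples

Let $\kappa=\mathsf{Leap}_\alpha$, and fix a small $\eta>0$. For each $S$, fix a sequence of at most $2^P$ joins of cost at most $\kappa$ that reaches an exposed set. For each join, fix a $W$ within $\eta$ of the infimum in (2).

Split the samples into a constant number $L$ of nearly equal segments, with $c/L\le\eta$ for all these joins. We write $\xi$ for error terms in exponents that tend to zero with $\gamma$. We choose $\gamma$ last, so that they are much smaller than $\eta$ and than every nonzero $|\Delta(V)|$. Let $\mathcal T$ be the event that, on every segment, the labels and relevant columns have empirical law within $n^{-1/3}$ of $\mu$. It has probability $1-o(1)$.

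**Proof outline.** One *run* colors the coordinates at random with $P$ colors. With probability $P^{-P}$, each $s(i)$ gets color $i$; assume this for now. The run has at most $P$ stages. Each stage knows $s$ on some set $S$ and extends it. To implement this, we build the stage for every $S$ and select the one that applies.

A *$U$-tuple* has one coordinate of color $i$ for each $i\in U$, and carries their indices and columns. Its *true part* is the set of $i$ at which it agrees with $s$. It is typical if its columns, the labels and the columns $s(S)$ are typical for the corresponding marginal of $\mu$.

**Counting tuples.** Suppose a property of a $U$-tuple has probability $q$ when its columns are independent of the labels and the columns $s(S)$. There are at most $d^{|U|-|V|}$ tuples with true part $V$. On $\mathcal T$, their likelihood ratio against independence is at most $d^{\alpha I_V+o(1)}$. Hence
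$$\mathbb E\big[\mathbf 1_{\mathcal T}\cdot\#\{U\text{-tuples with true part }V\text{ having the property}\}\big]\le d^{|U|-\Delta(V)+o(1)}q. \tag{8}$$
For typicality, $q\le d^{-\alpha I_U+\xi}$. By Markov's inequality, the following hold with probability $1-o(1)$:

- For hidden $A$, at most $d^{\Delta(A)+\eta}$ of the $A$-tuples are typical.
- For inclusion-minimal exposed $U$, the only typical $U$-tuple is the true one. This is because $\Delta(U)<0\le\Delta(V)$ for all $V\subsetneq U$.

**One join.** Suppose we have lists containing the true $A$-tuple and the true $B$-tuple, where $A$ and $B$ are hidden. Discard the atypical tuples. Hash the remaining $A$-tuples into a table of size $100d^{\Delta(A)+\eta}$, and do likewise for $B$. This removes duplicates and keeps each true tuple with probability at least $0.99$.

For each segment, draw $\lceil d^{(c+\eta)/L}\rceil$ independent *codewords*. A codeword assigns an independent draw from the law of $W$ given $w$ to each sample of the segment and each possible value of $w$. An $A$-tuple determines the actual value of $w$ at each sample, so it reads a sequence of $W$-values from the codeword. The tuple *accepts* the codeword if this sequence is jointly typical with its $(w,z_A)$ on the segment. The same rule applies to $B$-tuples.

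On $\mathcal T$, a codeword is jointly typical with the true $U$-tuple with probability at least $d^{-(c+\xi)/L}$. So with probability $1-o(1)$, every segment has a codeword accepted by both true tuples.

In expectation, the true $A$-tuple accepts $O(d^{(c-a+\eta+\xi)/L})$ codewords per segment. Each $A$-tuple writes the indices of its accepted codewords into a private table of size $d^{(c-a+2\eta)/L}$ for that segment, using a shared hash function. The $B$-tuples do the same with $b$ in place of $a$. With probability $1-o(1)$, the first common codeword of each segment survives in the tables of both true tuples.

Each tuple now creates one record for every choice of one entry from each of its $L$ tables. The key of the record consists of the tuple's indices on $C$ and the $L$ codeword indices. The two lists of records have lengths
$$d^{\Delta(A)+c-a+O(\eta)}\qquad\text{and}\qquad d^{\Delta(B)+c-b+O(\eta)}.$$
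A matching pair of records merges into a $U$-tuple. Call the pair a *target* if its true part is all of $U$ or is not hidden. We have just shown that a target exists.

To count the other matching pairs, fix a $U$-tuple whose columns are independent of the labels and of $s(S)$, and fix one codeword per segment. Its $C$-part is typical on every segment with probability at most $d^{-\alpha I_C+\xi}$. Condition on the values of $w$ and on the codewords. The $A$-part and the $B$-part then accept independently, with probabilities at most $d^{-\alpha(I_A-I_C)-a+\xi}$ and $d^{-\alpha(I_B-I_C)-b+\xi}$.

There are $O(d^{c+\eta})$ choices of codewords, and a hidden true part has $\Delta(V)\ge0$. By (8) and Markov's inequality, with probability $1-o(1)$ the number of non-target pairs is at most
$$d^{\Delta(A)+\Delta(B)-\Delta(C)+c-a-b+O(\eta)}.$$
Thus Lemma B.2 applies with $N=d^{\kappa+O(\eta)}$ and outputs a target with constant probability.

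**One stage.** Start with the lists of all coordinates of each color. Perform the fixed sequence of joins, passing to subsets by projecting tuples. If every join outputs a target, then some list contains a tuple whose true part is not hidden. Indeed, until this happens every list contains the true tuple, and the sequence reaches an exposed set.

For every tuple in every list, test the typicality of its restriction to each minimal exposed subset. Select a restriction that passes. By the second consequence of (8), it agrees with $s$, so $S$ grows.

**Repetition and verification.** Apart from routing failures, which are polynomially rare, the events of probability $1-o(1)$ above involve only the data, the coloring, the codewords and their shared hashes. Given these events, the remaining random choices succeed with constant probability. So for all but a $o(1)$ fraction of datasets, one run finds $s$ with probability $\Omega(1)$. Perform $\lceil\ln d\rceil$ independent runs in parallel, and output any resulting $P$-tuple that is typical.

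It remains to check that every typical tuple of $P$ distinct coordinates has the right support, even if it comes from a wrong coloring. There are $O(d^{|V|})$ tuples whose irrelevant coordinates occupy exactly the positions $V\neq\emptyset$. Each is typical with probability at most $d^{-\alpha I(z_V;y,z_{[P]\setminus V})+\xi}$. By (4), with probability $1-o(1)$ none of them is typical.

The circuit has constant depth and size $d^{\kappa+O(\eta)}$. $\square$

### B.3 Theorem 5.2: upper bound

**Finite alphabets.** We show that $\limsup_{\alpha\to\infty}\kappa_\alpha(S)\le\kappa_\infty(S)$. Theorem 5.1 then gives the upper bound. Together with Appendix A.4, it also gives $\mathsf{Leap}_\alpha\to\mathsf{Leap}_\infty$.

For large $\alpha$, the exposed sets are exactly the non-silent ones. This settles the case of a non-silent singleton. Otherwise, let $A,B$ attain $\kappa_\infty(S)$, and let $\theta>J_\infty(A,B)$. We can build $A$ and $B$ from singletons with constant $W$, at cost $\max(|A|,|B|)\le J_\infty(A,B)$. So it suffices to show that $J_\alpha(A,B)<\theta$ for large $\alpha$.

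Let $P_w$ be the law of $z_{U\setminus C}$ given $w$. Let $\mathcal K$ be the convex cone generated by the triples
$$\big(D(Q_{A\setminus C}\|\mu_x^{A\setminus C}),\ \ D(Q_{B\setminus C}\|\mu_x^{B\setminus C}),\ \ D(Q\|P_w)\big),$$
where $w$ has positive probability and $Q\ll P_w$. On $\Sigma\times\mathcal K$, define
$$\Phi(\lambda,\lambda';a,b,c)=|C|+\lambda(|A\setminus C|-a)+\lambda'(|B\setminus C|-b)+c .$$
At the three vertices of $\Sigma$, this function equals the three terms in (2).

For each $(\lambda,\lambda')\in\Sigma$, some point of $\mathcal K$ has $\Phi<\theta$. If $(\lambda,\lambda')\in\mathcal R(A,B)$, take the origin. Otherwise (3) fails for some $w,f,f'$. Let $M$ be its left side, and put $Q=f^\lambda f'^{\lambda'}P_w/M$. By the Gibbs variational principle, the corresponding triple satisfies
$$c=\lambda\mathbb E_Q\ln f+\lambda'\mathbb E_Q\ln f'-\ln M\le\lambda(a+\ln\mathbb Ef)+\lambda'(b+\ln\mathbb Ef')-\ln M<\lambda a+\lambda'b .$$
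So a large multiple of this triple has $\Phi<\theta$.

By compactness, finitely many points of $\mathcal K$ serve for all of $\Sigma$. By the minimax theorem, a single convex combination of them has $\Phi<\theta$ throughout $\Sigma$. Write it as a combination of generators $(w_j,Q_j)$ with weights $\beta_j\ge0$.

Let $W=j$ with probability $\beta_j/\alpha$, and on that event let $w=w_j$ and $z_{U\setminus C}\sim Q_j$. Let $W=0$ carry the remaining mass of $\mu$, which is nonnegative for large $\alpha$. The value $W=0$ contributes $O(\alpha^{-2})$ to each mutual information. So the triple $(a,b,c)$ of Definition 1 converges to the chosen point of $\mathcal K$, and $J_\alpha(A,B)<\theta$ for large $\alpha$.

**General alphabets.** Take refining finite partitions of $\mathcal X$ and $\mathcal Y$ that generate the Borel sets. Quantizing gives junta problems $\mu^{(j)}$. Silent sets remain silent, and each non-silent set remains non-silent for large $j$. It therefore suffices to show that $\limsup_jJ^{(j)}_\infty(A,B)\le J_\infty(A,B)$.

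Let $(\lambda,\lambda')$ be a limit of maximizers for $\mu^{(j)}$, along a subsequence attaining the limit superior. Let $f,f'$ be positive rational-valued step functions on one of the partitions. By martingale convergence, inequality (3) for $\mu^{(j)}$ passes to the limit for almost every $w$. There are countably many such functions. They approximate all admissible $f,f'$ boundedly in $L^1$, and the conditional marginals do not depend on $w$. Hence $(\lambda,\lambda')\in\mathcal R(A,B)$. $\square$

## C Proofs of the Remaining Results

**Proposition 6.1(a).** Let $k(S)$ be the least size of a non-silent set. We first show that $k=\max_Sk(S)$.

If $U$ is detectable and $U\not\subseteq S$, then $U\setminus S$ is not silent. Otherwise the expectation defining detectability would factor and vanish.

Conversely, suppose $V$ is not silent. Then for some bounded functions, $\mathbb E[T(y)\prod_{i\in S\cup V}f_i(z_i)]$ differs from its value under independence. Expand each $f_i$ into its mean and its centered part. Some term with a centered factor in $V$ must be nonzero. This gives a detectable $U\subseteq S\cup V$ that meets $V$.

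So $k(S)$ is the minimum of $|U\setminus S|$ over detectable $U\not\subseteq S$. Choosing such sets greedily shows $k\le\max_Sk(S)$. Taking the first set not contained in $S$ in an optimal sequence shows $k(S)\le k$.

If $k(S)=1$, then $\kappa_\infty(S)=1$. Suppose $k(S)\ge2$. The points $(1,0)$ and $(0,1)$ give
$$J_\infty(A,B)\ge\max(|A|,|B|)\ge\lceil k(S)/2\rceil$$
for every pair in Definition 3.

For the other inequality, split a smallest non-silent set into nonempty parts $A,B$. These are silent. If $(1,1)$ belonged to $\mathcal R(A,B)$, then applying (3) both to $f$ and to a large constant minus $f$ would give equality. This would make $A\cup B$ silent, a contradiction. Since $\mathcal R(A,B)$ is closed, $J_\infty(A,B)<k(S)$. $\square$

**Proposition 6.1(b).** The density $\ell$ of $P_w$ with respect to $\mu_x^{U\setminus C}$ is a ratio of two averages of the link. Hence $|\ell-1|\le\delta$. Let $q=1+\delta$. We use the inequality
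$$(\mathbb EF)^2+(q-1)\|F-\mathbb EF\|_q^2\le\|F\|_q^2,$$
valid for $1<q\le2$ [RX16].

Let $F$ and $F'$ be functions of $z_{A\setminus C}$ and $z_{B\setminus C}$. These two variables have their unconditional marginals under $P_w$. So, by Cauchy–Schwarz in $\mathbb R^2$ for the last step,
$$\mathbb E[FF'\mid w]\le\mathbb EF\,\mathbb EF'+\delta\|F-\mathbb EF\|_1\|F'-\mathbb EF'\|_1\le\|F\|_q\|F'\|_q .$$
Thus $(1/q,1/q)\in\mathcal R(A,B)$, and $J_\infty(A,B)\ge|U|/q\ge k(S)/q$. $\square$

**Proposition 6.2(a).** The only non-silent set is $[P]\setminus S$, and its conditional density satisfies $|\ell-1|=\rho$. The previous argument with $S=\emptyset$ gives the lower bound.

For the upper bound, fix $S$ with at least two remaining coordinates. Split them into nonempty sets $A,B$ of size at most $P/2$. Test (3) with $f=1+\varepsilon\prod_{A}z_i$ and $f'=1\pm\varepsilon\prod_Bz_i$, choosing the sign that makes them positively correlated given $w$. The terms of order $\varepsilon^2$ give
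$$\lambda+\lambda'\ge\lambda^2+\lambda'^2+2\rho\lambda\lambda'\ge\tfrac{1+\rho}2(\lambda+\lambda')^2 .$$
Hence $\lambda+\lambda'\le2/(1+\rho)$, and $J_\infty(A,B)\le P/(1+\rho)$. $\square$

**Proposition 6.2(b).** Let $H_j$ be the entropy of a sum of $j$ independent signs. Then $I(y;z_V)=H_P-H_{P-|V|}$. This is convex in $|V|$, because conditioning on further independent coordinates increases the information that $y$ gives about $z_i$. So $H_j$ is concave with $H_0=0$, and (4) reduces to $\alpha>P/H_P$.

Since $\mathbb E[z_i\mid y]=y/P$, Pinsker's inequality gives $I(z_i;y)\ge1/(2P)$. So for $\alpha>2P$, every singleton is exposed for every $S$.

Finally, $H_P-H_{P/2}\to\frac12\ln2$. Take $S=\emptyset$ and $P$ large. Convexity gives $I_V\le0.7|V|/P$ for $|V|\le P/2$. If $\alpha\le P$, these sets have $\Delta(V)\ge0.3|V|$, so none of them is exposed. Consider the first join that produces a set of size greater than $P/2$. One of its parts satisfies $P/4<|A|\le P/2$. Its cost is at least $\Delta(A)\ge0.075P$. $\square$

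**Corollary 7.1.** We estimate sums by maxima, as in [Coh97]. Let $a_i\ge0$, and let $e_i$ be independent standard exponential variables. Then $\max_ia_i/e_i$ has the law of $(\sum_ia_i)/e_1$. The harmonic mean of $r=O(\varepsilon^{-2}\log d)$ independent copies is therefore within a factor $1\pm\varepsilon$ of the sum, except with probability $d^{-\theta-1}$.

Apply this separately to the positive and negative terms of each sum gate, using fresh randomness. With probability $1-O(1/d)$, all the results are admissible roundings. The new circuit has only local and selection gates. Its depth is at most $3h$, its local fan-in is at most $\max(m,2r)$, and its size is $O(rd^\theta)=d^{\theta+o(1)}$. It is shallow and succeeds with probability $2/3-o(1)$ for every $s$. This contradicts Theorem 5.1 or 5.2 whenever $\theta$ is below the corresponding exponent. $\square$
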